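\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\e{\mathbf{e}}
\def\p{\mathbf{p}}\def\q{\mathbf{q}}\def\w{\mathbf{w}}\def\a{\mathbf{a}}
\def\dd{\mathbf{d}}\def\vv{\mathbf{v}}\def\A{\mathbf{A}}\def\HH{\mathbf{H}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\ax}{\mathrm{ax}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\begin{document}

\title{$\ell_0$ Bregman-relaxations under\\ general convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
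\maketitle

\begin{abstract}
The $\ell_0$ Bregman relaxation (B-rex) is a substitute for the $\ell_0$ pseudo-norm that keeps the global minimizers of a sparse problem and creates no new local ones. Essafri, Calatroni and Soubies proved this on boxes, under a curvature condition that involves one coordinate at a time. We treat arbitrary closed convex constraints. We show that the direct extension of B-rex fails under this condition, and we construct another extension for which the condition suffices on every closed convex set. We then determine what the direct extension requires on simplices and on $\ell_p$ and Orlicz balls: the curvature must be multiplied by a factor independent of the dimension. The best such factor is $4$ for the simplex and $\max\{2,(1+1/p)^2\}$ for $\ell_p$ balls with $p<\infty$, while other symmetric sets require the factor $N$. Finally, we give a closed-form exact relaxation on every polyhedron. The results cover least-squares, logistic and Kullback-Leibler data terms.
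\end{abstract}

\section{Introduction}

Let $\A\in\R^{M\times N}$ be a forward matrix, $\y\in\R^M$ a data vector and $\Cc\subseteq\R^N$ a nonempty closed convex set. We study the problem
\begin{equation}\label{eq:problem}
\hx\in\argmin_{\x\in\Cc}\big\{J_0(\x):=G(\x)+\lambda_0\|\x\|_0\big\},
\end{equation}
where $G(\x)=F_\y(\A\x)+\frac{\lambda_2}{2}\|\x\|_2^2$, $\lambda_0>0$, $\lambda_2\ge0$, and $\|\x\|_0$ is the number of nonzero entries of $\x$. The set $\Cc$ may couple the coordinates, as do the simplex in spectral unmixing, norm balls, and order constraints.

\begin{assump}
The function $F_\y(\A\cdot)$ is bounded below on $\Cc$, and is convex and of class $C^2$ on an open convex set containing $\Cc$. Its Hessian is denoted by $\HH(\x)$.
\end{assump}

This holds for least squares, for the logistic loss, and for the Kullback-Leibler fidelity with positive background when $\A$ and the points of $\Cc$ are nonnegative.

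We call a function $J\le J_0$ an \emph{exact relaxation} of $J_0$ if, over $\Cc$,
\begin{itemize}
\item $J$ and $J_0$ have the same infimum and the same global minimizers;
\item every local minimizer of $J$ is a local minimizer of $J_0$, with the same value.
\end{itemize}

\begin{remark}\label{rem:exact}
Since $J\le J_0$, it is enough to check that $J=J_0$ at every local minimizer of $J$ and that $\inf J=\inf J_0$. The second fact follows from the first when $J$ attains its infimum.
\end{remark}

\subsection{Related Works}

For unconstrained least squares, exact separable penalties were studied in~\cite{CEL0,Unified}. B-rex~\cite{Exact} extends them to general data terms on $\R^N$ and $\R^N_{\ge0}$, by means of strictly convex generating functions $\psi_n$. Our starting point is~\cite[Theorem~2]{Box}. It states that B-rex is exact on a box $[l,u]^N$ if
\begin{equation}\label{eq:cc}
H_{nn}(\x)+\lambda_2<\psi_n''(x_n)
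\end{equation}
whenever $x_n$ lies in the range where the penalty differs from the $\ell_0$ term. Later work on B-rex addresses its landscape~\cite{Landscape} and regularization paths~\cite{Path}. The exactness proofs in~\cite{Exact,Box} move one coordinate at a time, which a coupling constraint can forbid.

For coupled constraints, the closest result we know is Carlsson's theorem on quadratic envelopes~\cite[Theorem~5.3]{Carlsson}, in which the penalty may include the indicator of $\Cc$. It concerns least squares and $\psi_n(t)=\gamma t^2/2$, and it requires $\gamma>\|\A\|^2$. For columns of unit norm, $\|\A\|^2$ lies between $N/M$ and $N$, whereas~\eqref{eq:cc} asks only for $\gamma>1$. The difficulty of carrying that proof over to Bregman divergences is pointed out in~\cite[Section~3.1]{Exact}. The capped-$\ell_1$ penalty preserves global minimizers on compact polyhedra when it is steep enough~\cite{LeThi}, and it is exact on boxes for Lipschitz data terms~\cite{Bian}. The lifted reformulation used in~\cite{Kanzow} accepts general constraints, but it retains all the local minimizers of $J_0$.

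We borrow several tools. Directionally convex envelopes are studied in~\cite{Matousek}. The perturbation in the proof of Theorem~\ref{th:general} is the bump construction of Perron's method~\cite{CIL}; the link between envelopes and obstacle problems is developed in~\cite{Oberman}. Sorting the support on a symmetric set is used in~\cite{Kyrillidis,Beck}, and our concavity argument in the support size is a form of the second-order monotonicity of~\cite{Beck}. The use of vertices for concave sparsity penalties on polyhedra goes back at least to~\cite{Bradley}.

\subsection{Contributions and Outline}

Section~\ref{sec:def} defines two extensions of B-rex to $\Cc$, called \emph{axial} and \emph{full}. Both equal the penalty of~\cite{Box} on a box. Section~\ref{sec:exact} contains three exactness results.
\begin{itemize}
\item The axial B-rex is exact on \emph{every} closed convex set under the coordinate-wise inequality~\eqref{eq:cc} (Theorem~\ref{th:general} and Corollary~\ref{cor:axial}).
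\item On simplices and Orlicz balls, the full B-rex is exact under a coordinate-wise condition with an explicit factor of at most $4$ (Theorem~\ref{th:budget}). For least squares with unit columns, the threshold $\|\A\|^2$ of~\cite{Carlsson} can thus be replaced by $4$ on the simplex and by $9/4$ on the Euclidean ball.
\item On every polyhedron, a separable closed-form B-rex is exact under a condition along edges (Theorem~\ref{th:poly}). For a box this is~\cite[Theorem~2]{Box}.
\end{itemize}
Section~\ref{sec:min} deals with the proximal step. Section~\ref{sec:sharp} shows that the factors of Theorem~\ref{th:budget} are optimal. It also shows that, among compact convex sets that are stable under zeroing a coordinate, \eqref{eq:cc} guarantees exactness of the full B-rex only for boxes.

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $\e_n$ for the $n$th basis vector, $\a_n$ for the $n$th column of $\A$, and $\sigma(\x)$ for the support of $\x$. We set $\x^{(n)}=\x-x_n\e_n$. Each $\psi_n$ is continuous and strictly convex on its domain, which is $\R$ or $\R_{\ge0}$. It is $C^2$ away from $0$ and is normalized by $\psi_n(0)=0$. We put $\Psi(\x)=\sum_n\psi_n(x_n)$, assume $\Cc\subseteq\operatorname{dom}\Psi$, and write $D_\Psi(\x,\z)=\Psi(\x)-\Psi(\z)-\langle\nabla\Psi(\z),\x-\z\rangle$.

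\section{Convexly Constrained B-rex}\label{sec:def}

We first recall the separable penalty. As in~\cite{Exact,Box}, let $[\alpha_n^-,\alpha_n^+]\ni0$ be the interval on which $t\psi_n'(t)-\psi_n(t)\le\lambda_0$, assumed bounded. Given $\nu_n^-\le0\le\nu_n^+$, possibly infinite, set
\begin{gather*}
\eta_n^-=\max\{\alpha_n^-,\nu_n^-\},\qquad \eta_n^+=\min\{\alpha_n^+,\nu_n^+\},\\
I_n=(\eta_n^-,0)\cup(0,\eta_n^+).
\end{gather*}
Let $B^\nu_\Psi(\x)=\sum_n\beta_n(x_n)$, with
\begin{equation}\label{eq:beta}
\beta_n(t)=\begin{cases}
\dfrac{\lambda_0+\psi_n(\eta)}{\eta}\,t-\psi_n(t),& t\in I_n,\\[1mm]
\lambda_0|t|_0,& t\notin I_n,
\end{cases}
\end{equation}
where $\eta\in\{\eta_n^-,\eta_n^+\}$ has the sign of $t$. For $\nu_n^-=l$ and $\nu_n^+=u$, this is the box-constrained B-rex $B_\Psi^{l,u}$ of~\cite[Proposition~1]{Box}.

Now let $\Dc\subseteq\R^N$ be a set of directions. A real function on a convex set is \emph{$\Dc$-convex} if it is convex on each segment of that set that is parallel to a vector of $\Dc$. Put $h=\lambda_0\|\cdot\|_0+\Psi$ and define, on $\Cc$,
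\begin{gather}
h_\Dc=\sup\{w:\ w\le h\text{ and $w$ is $\Dc$-convex on }\Cc\},\label{eq:env}\\
B_\Psi^\Dc=h_\Dc-\Psi,\qquad J_\Psi^\Dc=G+B_\Psi^\Dc.\notag
\end{gather}
The choice $\Dc=\{\e_1,\dots,\e_N\}$ gives the \emph{axial} B-rex $B_\Psi^\ax$. The choice $\Dc=\R^N$ gives the convex envelope $h_\co$ and the \emph{full} B-rex $B_\Psi^\co$.

If $\Cc$ is compact, then $h_\co$ is lower semicontinuous (l.s.c.) and
\begin{equation}\label{eq:cara}
h_\co(\x)=\min\sum\nolimits_it_ih(\x^i),
\end{equation}
where the minimum runs over all convex combinations $\x=\sum_it_i\x^i$ of points of $\Cc$ and is attained~\cite[Corollary~3.47]{RW}. If moreover each $\psi_n'$ takes every real value, the functions $\alpha-D_\Psi(\cdot,\z)+\Psi$ are all the affine functions. In that case $B_\Psi^\co$ is what the definition in~\cite{Box} yields when the box is replaced by $\Cc$. It is a Bregman proximal hull in the sense of~\cite{WangBauschke}.

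\begin{proposition}[Basic properties of $B_\Psi^\Dc$]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(i)] $h_\Dc$ is $\Dc$-convex, and $0\le B_\Psi^\co\le B_\Psi^\Dc\le\lambda_0\|\cdot\|_0$.
\item[(ii)] If $\Dc$ contains a basis of $\operatorname{span}(\Cc-\Cc)$, then $B_\Psi^\Dc$ is locally Lipschitz on the relative interior of $\Cc$. If $\Cc$ is a polytope, $B_\Psi^\co$ is continuous on all of $\Cc$.
\item[(iii)] Let $\Cc\subseteq[l,u]^N\subseteq\operatorname{dom}\Psi$ with $l\le 0\le u$, take $\nu_n^-=l$, $\nu_n^+=u$, and let $\Dc$ contain every $\e_n$. For $\x\in\Cc$, let $K_n$ be the closure of the component of $I_n$ containing $x_n$ if $x_n\in I_n$, and $K_n=\{x_n\}$ otherwise. If $\prod_nK_n\subseteq\Cc$, then $B_\Psi^\Dc(\x)=B_\Psi^{l,u}(\x)$. In particular, $B_\Psi^\ax=B_\Psi^\co=B_\Psi^{l,u}$ when $\Cc=[l,u]^N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:basic}.
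\end{proof}

\begin{remark}
Continuity up to a curved boundary cannot be required in general. Consider least squares on the unit disc, with $\A=\mathbf I$, $\lambda_2=0$, $y_1=T$ and $\|\y\|_2=T+\lambda_0$. For large $T$, both $\e_1$ and $\q=\y/\|\y\|_2$ minimize $J_0$. A penalty $P$ that preserves the global minimizers for all $\y$ therefore satisfies $P(\q)-P(\e_1)=\lambda_0$, although $\q\to\e_1$ as $T\to\infty$.
\end{remark}

\section{Exact Relaxation Properties}\label{sec:exact}

\subsection{Arbitrary Convex Sets}

Our first result shows that curvature needs to be controlled only along the directions used in~\eqref{eq:env}, whatever the shape of $\Cc$.

\begin{theorem}[Exactness on convex sets]\label{th:general}
Suppose that for every compact convex $U\subseteq\Cc$ there is a strictly convex $\omega:\R^N\to\R$ such that
\begin{equation}\label{eq:dcc}
\Psi-G-\omega\ \text{ is $\Dc$-convex on }U.
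\end{equation}
Then $J_\Psi^\Dc$ is an exact relaxation of $J_0$. Moreover, if $\hx$ is a local minimizer of $J_\Psi^\Dc$ at which $\Psi$ is differentiable, then
\begin{equation}\label{eq:elim}
\lambda_0\|\hx\|_0\le\lambda_0\|\x\|_0+\langle\nabla G(\hx),\x-\hx\rangle+D_\Psi(\x,\hx)
\end{equation}
for every $\x\in\Cc$ such that $\x-\hx$ is parallel to a vector of $\Dc$.
\end{theorem}

\begin{proof}
Put $K=\Psi-G$, so that $J_0=h-K$ and $J_\Psi^\Dc=h_\Dc-K$. By~\eqref{eq:dcc}, $K$ is $\Dc$-convex on $\Cc$. Hence $K+\inf J_0$ is a $\Dc$-convex minorant of $h$, and it lies below $h_\Dc$. This gives $\inf J_0\le J_\Psi^\Dc\le J_0$, so the two infima agree.

Let $\hx$ be a local minimizer of $J_\Psi^\Dc$ with value $c$, and suppose that $c<J_0(\hx)$. Since $J_0$ is l.s.c., there are $r,\delta>0$ such that
\[
J_\Psi^\Dc\ge c\quad\text{and}\quad J_0\ge c+\delta
\]
on $U=\{\x\in\Cc:\|\x-\hx\|_2\le r\}$. Take $\omega$ as in~\eqref{eq:dcc}. After subtracting a supporting affine function, we may assume that $\omega(\hx)=0$ and that $\omega>0$ elsewhere. Choose $\varepsilon\in(0,\delta]$ such that $\omega(\x)\ge\varepsilon$ for $r/2\le\|\x-\hx\|_2\le r$, and set
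\[
v=c+\varepsilon+K-\omega\quad\text{on }U.
\]
The function $v$ is $\Dc$-convex and satisfies $v\le c+\delta+K\le h$. At the points of $U$ with $\|\x-\hx\|_2\ge r/2$, it also satisfies $v\le c+K\le h_\Dc$.

Let $w=\max\{h_\Dc,v\}$ on $U$ and $w=h_\Dc$ on $\Cc\setminus U$. Then $w\le h$. Where $\|\x-\hx\|_2<r$, $w$ is a maximum of two $\Dc$-convex functions, and where $\|\x-\hx\|_2>r/2$ it equals $h_\Dc$. These two relatively open sets cover $\Cc$, and convexity on a segment is a local property. So $w$ is $\Dc$-convex. But $w(\hx)=h_\Dc(\hx)+\varepsilon$, which contradicts~\eqref{eq:env}. Thus $c=J_0(\hx)$, and exactness follows from Remark~\ref{rem:exact}.

Finally, let $\x_s=\hx+s(\x-\hx)$. For small $s>0$, the equality $h(\hx)=h_\Dc(\hx)$, $\Dc$-convexity and local minimality give
\[
h(\x)-h(\hx)\ge\frac{h_\Dc(\x_s)-h_\Dc(\hx)}{s}\ge\frac{K(\x_s)-K(\hx)}{s}.
\]
Letting $s\to0$ yields~\eqref{eq:elim}.
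\end{proof}

Every local minimizer of $J_0$ that violates~\eqref{eq:elim} is therefore removed. For $\Dc=\R^N$, the hypothesis holds when $\Psi-G$ is strongly convex. This extends~\cite[Theorem~5.3]{Carlsson}, for Problem~\eqref{eq:problem}, to general data terms and Bregman divergences. For the coordinate directions we obtain the following.

\begin{corollary}[Coordinate-wise condition]\label{cor:axial}
Let $\Cc$ be any nonempty closed convex set. If~\eqref{eq:cc} holds for all $\x\in\Cc$ and $n\in\sigma(\x)$, then $J_\Psi^\ax$ is an exact relaxation of $J_0$.
\end{corollary}

\begin{proof}
Let $U\subseteq\Cc$ be compact and convex. For $t\ne0$, set
\[
m_n(t)=\min\Big\{1,\inf_{\x\in U,\,x_n=t}\big(\psi_n''(t)-\lambda_2-H_{nn}(\x)\big)\Big\},
\]
with $\inf\emptyset=+\infty$. By compactness, $m_n$ is positive and l.s.c.\ on $\R\setminus\{0\}$. A second primitive $\omega_n$ of $m_n$ is thus $C^1$ and strictly convex. Put $\omega(\x)=\sum_n\omega_n(x_n)$. On a segment of $U$ parallel to $\e_n$, the function $\Psi-G-\omega$ is continuous, and its derivative is nondecreasing on each side of $x_n=0$. At $x_n=0$ the derivative can only jump upwards, because $\psi_n$ is convex and $G+\omega$ is $C^1$. Hence~\eqref{eq:dcc} holds.
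\end{proof}

\begin{remark}
In~\cite{Box}, \eqref{eq:cc} is imposed only for $x_n\in I_n$. On a box this makes no difference when $H_{nn}+\lambda_2$ has an upper bound $L>0$. Indeed, adding $L\operatorname{dist}(\cdot,[\eta_n^-,\eta_n^+])^2$ to $\psi_n$ leaves $B_\Psi^{l,u}$ unchanged. It yields~\eqref{eq:cc} for all $x_n\notin\{0,\eta_n^-,\eta_n^+\}$, and the proof above treats $\eta_n^\pm$ as it treats $0$.
\end{remark}

\subsection{Simplices and Orlicz Balls}

We do not know how to evaluate $B_\Psi^\ax$ efficiently in general. On the simplex, which contains no segment parallel to an axis, it is just $\lambda_0\|\cdot\|_0$. The full B-rex is smaller, and it can be computed on the sets considered next. We show that on these sets it does not need curvature control in all directions.

Let $\varphi:\R_{\ge0}\to\R_{\ge0}$ be convex, $C^1$ and strictly increasing, with $\varphi(0)=0$. Let $R>0$, $u\in(0,+\infty]$ and $l\in\{-u,0\}$. A \emph{budget set} is either
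\begin{equation}\label{eq:budget}
\Big\{\x\in[l,u]^N:\ \sum\nolimits_n\varphi(|x_n|)\le R\Big\}
\end{equation}
or a nonempty capped simplex $\{\x\in[0,u]^N:\sum_nx_n=R\}$, for which we put $l=0$ and $\varphi(t)=t$. Budget sets are compact. Define
\[
\theta=\sup_{0<t<u}\frac{\varphi(t)}{t\varphi'(t)}\in(0,1],\qquad c_\theta=\max\{2,(1+\theta)^2\}.
\]

\begin{theorem}[Dimension-free condition]\label{th:budget}
Let $\Cc$ be a budget set, and let $\psi_n=\psi$ for all $n$, with $\psi$ even if $l=-u$. Suppose that
\begin{equation}\label{eq:bcc}
c_\theta H_{mm}(\x)+\lambda_2<\psi''(x_n)
\end{equation}
for all $\x\in\Cc$ and $m,n\in\sigma(\x)$. Then $J_\Psi^\co$ is an exact relaxation of $J_0$. If $l=0$ and $\HH$ has nonnegative entries on $\Cc$, then $c_\theta$ may be replaced by $1+\theta^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:budget}. Wherever $h_\co<h$ at a local minimizer, we find a direction along which $h_\co$ is affine and which either swaps two entries or inserts one new entry. In the second case the other entries decrease in total by at most $\theta$ times the new one.
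\end{proof}

The Hessian has nonnegative entries when $\A$ does and $F_\y$ is separable and convex. For $\ell_p$ balls we have $\theta=1/p$, which gives the following factors.
\begin{center}
\begin{tabular}{lcc}
\hline
Constraint & general & nonnegative\\
\hline
simplex, $\ell_1$ ball & $4$ & $2$\\
$\ell_2$ ball & $9/4$ & $5/4$\\
$\ell_p$, $1\le p\le1+\sqrt2$ & $(1+1/p)^2$ & $1+1/p^2$\\
$\ell_p$, $1+\sqrt2\le p<\infty$ & $2$ & $1+1/p^2$\\
\hline
\end{tabular}
\end{center}
With $\psi(t)=\gamma t^2/2$, it suffices that $\gamma>\lambda_2+c_\theta\max_n\|\a_n\|_2^2$ for least squares, and that $\gamma>\lambda_2+\frac14c_\theta\max_n\|\a_n\|_2^2$ for logistic regression.

\subsection{Polyhedra}

Let $\Cc$ be a polyhedron, with no symmetry assumed. Its \emph{cells} are its nonempty intersections with the closed orthants. Among the $n$th coordinates of the vertices of all cells, let $\nu_n^+$ be the smallest positive one and $\nu_n^-$ the largest negative one. We take $+\infty$ and $-\infty$, respectively, when there is none. Let $\mathcal E_n$ be the set of vectors $\dd$ with $d_n=1$ that are parallel to an edge, bounded or not, of some cell.

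\begin{theorem}[Closed form on polyhedra]\label{th:poly}
Suppose that
\begin{equation}\label{eq:pcc}
\dd^T\HH(\x)\dd+\lambda_2\|\dd\|_2^2<\psi_n''(x_n)
\end{equation}
for all $n\in[N]$, $\dd\in\mathcal E_n$ and $\x\in\Cc$ with $x_n\in I_n$. Then $J_\Psi^\nu=G+B_\Psi^\nu$ is a continuous exact relaxation of $J_0$.
\end{theorem}

\begin{proof}
Each $\beta_m$ is continuous. It is concave on $\R_{\ge0}$, since it is concave up to $\eta=\eta_m^+$, constant afterwards, and has left derivative $(\lambda_0+\psi_m(\eta)-\eta\psi_m'(\eta))/\eta\ge0$ at $\eta$. The negative side is symmetric. So $\beta_m(x_m)$ is concave on every cell.

Let $\varepsilon\ge0$, let $\hx$ be a local minimizer of $J_\Psi^\nu+\varepsilon\|\cdot\|_1$, and suppose that $\hx$ has a coordinate $\hat x_n\in I_n$. Choose a cell containing $\hx$, and the face $\Phi$ of this cell that has $\hx$ in its relative interior. As $\Phi$ contains no line, it has a vertex $\vv$, and $v_n\notin I_n$ by the choice of $\nu_n^\pm$. The vector $\hx-\vv$ is a combination of directions of edges of $\Phi$. Hence some $\dd\in\mathcal E_n$ is parallel to $\Phi$, and $\hx+s\dd\in\Phi$ for small $|s|$.

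Along this line, $G+\beta_n$ is strictly concave near $s=0$ by~\eqref{eq:pcc}, the other $\beta_m$ are concave, and $\|\cdot\|_1$ is affine. This contradicts local minimality. Therefore $J_\Psi^\nu(\hx)=J_0(\hx)$.

For $\varepsilon>0$, the perturbed function is coercive and has a global minimizer. It follows that $\inf J_0\le J_\Psi^\nu(\x)+\varepsilon\|\x\|_1$ for all $\x\in\Cc$. Letting $\varepsilon\to0$ gives equality of the infima. The case $\varepsilon=0$ and Remark~\ref{rem:exact} complete the proof.
\end{proof}

On a box, $B_\Psi^\nu=B_\Psi^{l,u}$ and $\mathcal E_n=\{\e_n\}$, so we recover~\cite[Theorem~2]{Box} with its original range of $x_n$. On the probability simplex, $\nu_n^+=1$ and $\mathcal E_n=\{\e_n-\e_m\}_{m\ne n}$. For least squares and $\psi_n(t)=\gamma_nt^2/2$, the penalty $B_\Psi^{0,1}$ is therefore exact on the simplex when $\gamma_n>2\lambda_2+\max_m\|\a_n-\a_m\|_2^2$.

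\section{Minimizing the Relaxations}\label{sec:min}

The penalty of Theorem~\ref{th:poly} is given by~\eqref{eq:beta}. For the penalty of Theorem~\ref{th:budget}, forward-backward splitting calls for a proximal operator. With a quadratic generating function, this reduces to a strongly convex problem that involves no search over all supports.

\begin{proposition}\label{prop:prox}
Let $\Cc$ be a budget set, $\psi_n(t)=\gamma t^2/2$, $0<\rho<1/\gamma$ and $\tau=1/\rho-\gamma$. For $\vv\in\R^N$, the unique minimizer of $B_\Psi^\co+\frac1{2\rho}\|\cdot-\vv\|_2^2$ over $\Cc$ is $(\vv/\rho-\hat\z)/\tau$, where $\hat\z$ minimizes
\[
\z\mapsto\max_{0\le k\le N}\{V_k(\z)-\lambda_0k\}+\frac1{2\tau}\|\z-\vv/\rho\|_2^2 .
\]
Here $V_k(\z)$ is the supremum of $\langle\z,\x\rangle-\frac\gamma2\|\x\|_2^2$ over the points of $\Cc$ supported on the $k$ largest entries of $\z$ (in absolute value if $l=-u$).
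\end{proposition}
\begin{proof}
Extend $h$ and $h_\co$ by $+\infty$ outside $\Cc$. By the symmetries of $\Cc$ and the rearrangement inequality, their common conjugate is $h^*=\max_k\{V_k-\lambda_0k\}$. Up to a constant, the function to be minimized is $h_\co(\x)+\frac\tau2\|\x\|_2^2-\langle\vv/\rho,\x\rangle$. So $\x$ is optimal if and only if $\z=\vv/\rho-\tau\x$ lies in $\partial h_\co(\x)$. This means $(\vv/\rho-\z)/\tau\in\partial h^*(\z)$, which characterizes $\hat\z$.
\end{proof}

Each $V_k(\z)$ is obtained by projecting onto a budget set, which is a search for one scalar multiplier. One sort and $N$ such searches give $h^*(\z)$ and a subgradient.

\section{Worst-Case Examples}\label{sec:sharp}

In this section the data term is $\frac12\|\A\x-\y\|_2^2$, $\lambda_2=0$, and $\psi_n(t)=\frac c2\|\a_n\|_2^2\,t^2$ with $c>0$. Condition~\eqref{eq:cc} then reads $c>1$. We say that $c$ \emph{fails} on $\Cc$ if there are an invertible $\A\in\R^{N\times N}$, a vector $\y$ and $\lambda_0>0$ such that $\min J_\Psi^\co<\min J_0$ and some global minimizer of $J_0$ does not minimize $J_\Psi^\co$. Since $\A^T\A\preceq N\operatorname{diag}(\A^T\A)$, Theorem~\ref{th:general} shows that no $c>N$ fails.

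\begin{theorem}[Optimality of the factors]\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Cc$ be compact, with $\x^{(n)}\in\Cc$ for all $\x\in\Cc$ and all $n$. If $\Cc$ is not a product of intervals, every $c<2$ fails on $\Cc$.
\item[(ii)] Fix $l$, $u$ and a linear or strictly convex $\varphi$. Every $c<c_\theta$ fails on the set~\eqref{eq:budget} for some $N$ and $R$. For $c<1+\theta^2$, the matrix $\A$ can be taken nonnegative. Both statements also hold for capped simplices.
\item[(iii)] For $N\ge3$, every $c<N$ fails on the polytope $\{\x:|x_m|+|x_n|\le2\text{ for all }m\ne n\}$.
\end{enumerate}
In (ii) and (iii), the columns of $\A$ have equal norms, so all the $\psi_n$ coincide.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By (i), Corollary~\ref{cor:axial} would be false for the full B-rex. By (ii), neither factor in Theorem~\ref{th:budget} can be lowered. By (iii), invariance of $\Cc$ under permutations and sign changes does not by itself give a dimension-free factor.

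\section{Conclusion}

The coordinate-wise curvature condition known for boxes yields an exact relaxation on every closed convex set, provided that the envelope is taken along the axes. The full envelope requires an extra factor, which we determined for simplices and for $\ell_p$ and strictly convex Orlicz balls. On polyhedra, a separable closed form is available. We have not tested these relaxations numerically, and the efficient evaluation of the axial B-rex outside the region of Proposition~\ref{prop:basic}(iii) remains open.

\appendix

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

(i) The function $\Psi$ is a convex minorant of $h$, convex functions are $\Dc$-convex, and a finite-valued supremum of $\Dc$-convex functions is $\Dc$-convex.

(ii) Use the given basis as affine coordinates around a relative interior point. On a small cube $[-2r,2r]^k$, the functions $h_\Dc$ and $\Psi$ are convex in each variable and, by (i), bounded in absolute value by some $L$. A convex function bounded by $L$ on $[-2r,2r]$ is $(2L/r)$-Lipschitz on $[-r,r]$. Both functions are thus Lipschitz on $[-r,r]^k$. On a polytope, the l.s.c.\ convex function $h_\co$ is also upper semicontinuous~\cite[Theorem~10.2]{Rock}.

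(iii) On $[0,u]$, the function $\beta_n+\psi_n$ is linear up to $\eta_n^+$. If $\eta_n^+<u$, it continues as $\lambda_0+\psi_n$ with matching slope, by the definition of $\alpha_n^+$. The negative side is analogous, and the slope increases at $0$ because $\psi_n(\eta_n^-)/\eta_n^-\le\psi_n(\eta_n^+)/\eta_n^+$. So $w=B_\Psi^{l,u}+\Psi$ is convex on $[l,u]^N$. Moreover $\beta_n$ is concave and monotone on each side of $0$, as in the proof of Theorem~\ref{th:poly}, so $w\le h$. Hence $w\le h_\Dc$ on $\Cc$.

On the box $\prod_nK_n$, the function $w$ is affine, and it equals $h$ at the vertices. Thus $h_\Dc-w$ is convex in each variable on this box and nonpositive at its vertices. It is therefore nonpositive at $\x$.

\subsection{Proof of Theorem~\ref{th:budget}}\label{app:budget}

Let $c$ be the factor in use, $c_\theta$ or $1+\theta^2$. The function $J_\Psi^\co$ is l.s.c.\ on a compact set. By Remark~\ref{rem:exact}, it suffices to rule out a local minimizer $\hx$ with $h_\co(\hx)<h(\hx)$. Such a point is nonzero by Proposition~\ref{prop:basic}(i).

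\emph{Step 1: reduction to positive entries.}
Let $S=\sigma(\hx)$. If $\sigma(\x)\subseteq S$, the points in~\eqref{eq:cara} can be taken with support in $S$. This is automatic if $l=0$. If $l=-u$, zeroing the entries outside $S$ preserves $\Cc$ and does not increase $h$. We may thus discard the coordinates outside $S$, which leaves a budget set with the same $\varphi$. If $l=-u$, sign changes preserve $\Cc$, $h$ and the diagonal of the Hessian. So we assume $\hat x_n>0$ for all $n$.

\emph{Step 2: a face on which $h_\co$ is affine.}
Let $\z=\nabla(\Psi-G)(\hx)$. By local minimality and convexity, $\hx$ minimizes $h_\co-\langle\z,\cdot\rangle$ over $\Cc$. By~\eqref{eq:cara}, the set of these minimizers is the convex hull of
\[
Z=\argmin_{\x\in\Cc}\{h(\x)-\langle\z,\x\rangle\},
\]
and $h_\co=h$ on $Z$. In particular $\hx\notin Z$. Since $\Psi$ is strictly convex, $Z$ has at most one point with any given support, so its convex hull is a polytope.

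Let $\Phi$ be the face of this polytope that has $\hx$ in its relative interior. It is the set of maximizers of some linear form $\langle\w,\cdot\rangle$, possibly zero. The set $Z'=Z\cap\Phi$ has at least two points.

Let $\dd=\q-\p$ with $\p\ne\q$ in $Z'$. Then $\hx+s\dd\in\Phi$ for small $|s|$, and $h_\co$ is affine on $\Phi$. Write $\HH=\HH(\hx)$ and $L=\max_mH_{mm}$. The second-order necessary condition and~\eqref{eq:bcc} give
\begin{equation}\label{eq:second}
\dd^T\HH\dd\ge\sum\nolimits_n(\psi''(\hat x_n)-\lambda_2)d_n^2>cL\|\dd\|_2^2 .
\end{equation}
We will find $\p,\q\in Z'$ such that, for some $t>0$, either
\begin{enumerate}
\item[(a)] $\dd=t(\e_m-\e_n)$ with $m\ne n$, or
\item[(b)] $\dd=t\e_n-\mathbf r$ with $\mathbf r\ge0$, $r_n=0$ and $\|\mathbf r\|_1\le\theta t$.
\end{enumerate}
Either form contradicts~\eqref{eq:second}. Indeed, $|H_{mn}|\le L$ since $\HH\succeq0$, so
\[
\dd^T\HH\dd\le L\|\dd\|_1^2\le c_\theta L\|\dd\|_2^2 .
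\]
If $\HH$ has nonnegative entries and $\dd^\pm$ are the positive and negative parts of $\dd$, then
\[
\dd^T\HH\dd\le L\big(\|\dd^+\|_1^2+\|\dd^-\|_1^2\big)\le(1+\theta^2)L\|\dd\|_2^2 .
\]

\emph{Step 3: sorting.}
All points of $Z$ are nonnegative. To see this when $l=-u$, let $\p\in Z$ and $p_n\ne0$. Comparing $\p$ with $\p^{(n)}$ gives $z_np_n>0$. As $\hat x_n>0$, some point of $Z$ has a positive $n$th entry. Hence $z_n>0$, and so $p_n>0$. From now on we replace $\Cc$ by $\Cc\cap\R^N_{\ge0}$.

Order $\R^2$ lexicographically. Put $\zeta_n=(z_n,w_n)$ and
\[
E(\x)=\sum\nolimits_nx_n\zeta_n-(\Psi(\x),0).
\]
Then $Z'$ is the set of maximizers of $E(\x)-(\lambda_0\|\x\|_0,0)$ over $\Cc$. Relabel the coordinates so that $\zeta_1\ge\dots\ge\zeta_N$.

Suppose that $p_m<p_n$ for some $\p\in Z'$ and $m<n$. Swapping these two entries changes $E$ by $(p_n-p_m)(\zeta_m-\zeta_n)\ge0$. The swapped point is then in $Z'$, and (a) holds. We may therefore assume that every point of $Z'$ has nonincreasing entries. In particular, $Z'$ contains two points with supports $[k]$ and $[k']$, where $0\le k<k'$.

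\emph{Step 4: consecutive supports.}
For $k\le j\le k'$, let $\Cc_j=\{\x\in\Cc:\sigma(\x)\subseteq[j]\}$. Let $\x^j$ be the unique maximizer of the first component of $E$ on $\Cc_j$. It also maximizes $E$ there. The two points just found are $\x^k$ and $\x^{k'}$. With $W_j=E(\x^j)-(\lambda_0j,0)$, the maximal value that defines $Z'$ is $W_k=W_{k'}$.

For $k<j<k'$, consider
\[
\tilde\x=\tfrac12(\x^{j-1}+\x^{j+1})+\tfrac12x^{j+1}_{j+1}(\e_j-\e_{j+1}).
\]
Its entries are $\frac12(x_n^{j-1}+x_n^{j+1})$ for $n<j$, then $\frac12(x_j^{j+1}+x_{j+1}^{j+1})$, and then zeros. Hence, for every convex $\chi$ with $\chi(0)=0$,
\[
\sum\nolimits_n\chi(\tilde x_n)\le\tfrac12\sum\nolimits_n\chi(x_n^{j-1})+\tfrac12\sum\nolimits_n\chi(x_n^{j+1}),
\]
with equality if $\chi$ is linear. Taking $\chi=\varphi$ shows that $\tilde\x\in\Cc_j$. Taking $\chi=\psi$ and using $\zeta_j\ge\zeta_{j+1}$ gives
\[
E(\x^j)\ge E(\tilde\x)\ge\tfrac12\big(E(\x^{j-1})+E(\x^{j+1})\big).
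\]
The increments $W_{j+1}-W_j$, $k\le j<k'$, are therefore nonincreasing. They sum to zero, so $W_{k+1}\ge W_k$. By maximality of $W_k$, it follows that $\x^{k+1}\in Z'$ and $\|\x^{k+1}\|_0=k+1$.

\emph{Step 5: the size of the correction.}
Let $\p=\x^k$, $\q=\x^{k+1}$ and $t=q_{k+1}>0$. If $k=0$, then (b) holds with $\mathbf r=0$. Otherwise, let $\mu$ and $\mu'$ be Lagrange multipliers of the budget constraint in the problems that define $\p$ and $\q$. For~\eqref{eq:budget}, they exist by Slater's condition and are nonnegative. For the simplex, they exist because the constraints are affine and $\psi$ is differentiable at positive arguments.

For $m\le k$, the entry $p_m$ maximizes the strictly concave function $s\mapsto z_ms-\psi(s)-\mu\varphi(s)$ on $[0,u]$, and $q_m$ does so with $\mu'$ in place of $\mu$. Since $\varphi$ is increasing, this maximizer is nonincreasing in the multiplier. If $\mu\ne\mu'$, the point with the larger multiplier uses the whole budget. This is automatic on the simplex, and otherwise follows from complementary slackness.

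If $\mu>\mu'$, then $q_m\ge p_m$ for $m\le k$, so $\sum_n\varphi(q_n)\ge R+\varphi(t)$, which is impossible. If $\mu=\mu'$, then $\dd=t\e_{k+1}$. If $\mu<\mu'$, then $p_m\ge q_m\ge t$ for $m\le k$, and convexity gives
\[
\varphi'(t)\sum_{m\le k}(p_m-q_m)\le\sum_{m\le k}\big(\varphi(p_m)-\varphi(q_m)\big)\le\varphi(t).
\]
As $\varphi(t)\le\theta t\varphi'(t)$, form (b) holds in both possible cases. This completes the proof.

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Up to a constant, every quadratic function with Hessian $\HH\succ0$ is a least-squares term with $\A=\HH^{1/2}$, and then $\|\a_n\|_2^2=H_{nn}$. We may therefore prescribe the quadratic directly.

\begin{lemma}\label{lem:two}
Suppose that $J_0$ has two global minimizers $\p,\q$, and that $\dd=\q-\p$ satisfies $\dd^T\HH\dd>c\sum_nH_{nn}d_n^2$. Then $c$ fails.
\end{lemma}
\begin{proof}
The function $J_\Psi^\co=h_\co+(G-\Psi)$ is strictly convex on $[\p,\q]$. Its value at the midpoint is thus strictly less than $\max\{J_\Psi^\co(\p),J_\Psi^\co(\q)\}$, which is at most $\min J_0$.
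\end{proof}

\begin{lemma}\label{lem:sharp}
Let $\Cc$ be compact and let $\p\ne\q$ belong to $\Cc$. Let $g$ be the sum of $\|\cdot\|_0$ and an affine function. Suppose that $g(\p)=g(\q)=0$ and that $g\ge\tau\operatorname{dist}(\cdot,\{\p,\q\})$ on $\Cc$ for some $\tau>0$. Then every $c<\|\q-\p\|_0$ fails. The columns of $\A$ have equal norms if the nonzero entries of $\q-\p$ have equal moduli.
\end{lemma}
\begin{proof}
Let $\dd=\q-\p$. Put $v_n=1/d_n$ for $n\in\sigma(\dd)$, $v_n=1/\|\dd\|_\infty$ otherwise, and $\HH=\vv\vv^T+\varepsilon\mathbf I$. As $\varepsilon\to0$, we have $\dd^T\HH\dd\to\|\dd\|_0^2$ and $\sum_nH_{nn}d_n^2\to\|\dd\|_0$. So the inequality of Lemma~\ref{lem:two} holds for small $\varepsilon>0$.

Let $Q$ be a quadratic with Hessian $\HH$ centered at $(\p+\q)/2$, so that $Q(\p)=Q(\q)$. Choose $\lambda_0$ such that $\lambda_0\tau$ exceeds the Lipschitz constant of $Q$ on $\Cc$. Then $\p$ and $\q$ minimize $Q+\lambda_0g$, which has the form $J_0$ up to a constant.
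\end{proof}

\emph{Proof of (i).}
Let $l_n\le0\le u_n$ be the extreme values of $x_n$ on $\Cc$. Then $\mathbf 0$, $l_n\e_n$ and $u_n\e_n$ belong to $\Cc$. Since $\Cc\ne\prod_n[l_n,u_n]$, some $\w\in\prod_n\{l_n,0,u_n\}$ lies outside $\Cc$. Take one with minimal support $S$. Then $|S|\ge2$, say $1,2\in S$, and $\w^{(n)}\in\Cc$ for $n\in S$.

For $\x\in\Cc$ and $n\in S$, put $s_n=1-x_n/w_n\ge0$, and let $\delta=\min_\Cc\sum_{n\in S}s_n$. We have $\delta>0$, since otherwise zeroing the entries outside $S$ would give $\w\in\Cc$. Also $\delta\le1$, since $\w^{(1)}\in\Cc$. Let $\rho=1-\delta/2$, $b_1=b_2=1$, and $b_n=2$ for the other $n\in S$. Define $g$ by
\[
\rho\,g(\x)=\rho(\|\x\|_0-|S|)+\sum\nolimits_{n\in S}b_ns_n-\delta/2 .
\]
Equivalently,
\[
\rho\,g(\x)=\rho\,|\sigma(\x)\setminus S|+\sum\nolimits_{n\in S}r_n-\delta/2,
\]
where $r_n=b_ns_n$ if $x_n\ne0$ and $r_n=b_n-\rho$ if $x_n=0$. We have $r_n\ge s_n$, except when $n\in\{1,2\}$ and $x_n=0$, in which case $r_n=\delta/2$.

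If $x_1$ and $x_2$ are both zero or both nonzero, then $\rho g(\x)\ge\delta/2$. If $x_1=0\ne x_2$, then
\[
\rho\,g(\x)\ge\rho\,|\sigma(\x)\setminus S|+\sum\nolimits_{n\in S\setminus\{1\}}s_n .
\]
As $\Cc$ is bounded, the right-hand side is at least a fixed positive multiple of $\|\x-\w^{(1)}\|_2$. The case $x_2=0\ne x_1$ is symmetric. Since $g(\w^{(1)})=g(\w^{(2)})=0$, Lemma~\ref{lem:sharp} applies with $\q-\p=w_1\e_1-w_2\e_2$.

\emph{Proof of (ii).}
For $c<2$ and the set~\eqref{eq:budget}, apply (i) with $N=2$ and $R=\varphi(t)$ for some $t\in(0,u)$. Here $|w_1|=|w_2|=t$, so the columns have equal norms.

Now let $c<(1+\theta)^2$. Choose $0<t<b<u$ and $\varepsilon>0$ such that $\vartheta=\varphi(t)/(t\varphi'(b))$ satisfies $(1+\vartheta)^2>c(1+\varepsilon)$. If $\varphi$ is linear, then $\vartheta=1$ for all $t$ and $b$, and we also take $t$ so small that $(4+\varepsilon)t^2<\varepsilon b^2/2$.

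Let $N=k+1$ and $R=k\varphi(b)+\varphi(t)$, and define $a$ by $k\varphi(a)=R$. As $k\to\infty$, we have $a\downarrow b$ and $k(a-b)\to\vartheta t$. For large $k$, the points
\[
\p=(a,\dots,a,0),\qquad\q=(b,\dots,b,t)
\]
belong to $\Cc$ and use the whole budget. Let $\dd=\q-\p$, $\vv=(-1,\dots,-1,1)$ and $\HH=\vv\vv^T+\varepsilon\mathbf I$. Then
\[
\dd^T\HH\dd\to\big((1+\vartheta)^2+\varepsilon\big)t^2,\quad \sum\nolimits_nH_{nn}d_n^2\to(1+\varepsilon)t^2 .
\]
So the inequality of Lemma~\ref{lem:two} holds for large $k$. It remains to make $\p$ and $\q$ global minimizers. For $T>0$, define
\[
Q(\x)=\tfrac12(\x-\q)^T\HH(\x-\q)-T\sum\nolimits_n\varphi'(q_n)(x_n-q_n).
\]
For $r>0$, put
\begin{align*}
D(s,r)&=\varphi(|s|)-\varphi(r)-\varphi'(r)(s-r)\ge0,\\
\pi(r)&=\varepsilon r^2/2+TD(0,r).
\end{align*}
The function $D(0,r)=r\varphi'(r)-\varphi(r)$ is nondecreasing, and strictly increasing if $\varphi$ is strictly convex. On $\Cc$, the budget constraint gives
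\[
-\sum\nolimits_n\varphi'(q_n)(x_n-q_n)\ge\sum\nolimits_nD(x_n,q_n),
\]
with equality at $\p$. Consequently
\begin{equation}\label{eq:zeros}
Q(\x)\ge\sum\nolimits_{n\notin\sigma(\x)}\pi(q_n)\qquad(\x\in\Cc).
\end{equation}
Set
\[
\lambda_0=Q(\p)=\tfrac12\dd^T\HH\dd+T\big(D(0,t)+kD(a,b)\big)>0 .
\]
We claim that the following hold if $k$, and then $T$, are large enough:
\begin{enumerate}
\item[(A)] $\pi(b)+\pi(t)\ge2\lambda_0$, and hence $\pi(b)\ge\lambda_0$;
\item[(B)] $Q(\x)\ge\lambda_0$ for all $\x\in\Cc$ with $x_N=0$.
\end{enumerate}
The first inequality in (A) reads
\[
\tfrac\varepsilon2(b^2+t^2)+T\big(D(0,b)-D(0,t)-2kD(a,b)\big)\ge\dd^T\HH\dd .
\]
For linear $\varphi$, the coefficient of $T$ vanishes, and the inequality holds for large $k$ by the choice of $t$. For strictly convex $\varphi$, this coefficient is positive for large $k$, because
\[
kD(a,b)\le k(a-b)\big(\varphi'(a)-\varphi'(b)\big)\to0 .
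\]
So (A) holds for large $T$. For (B), the first $k$ partial derivatives of $Q$ at $\p$ are equal, and they are negative for large $T$. Jensen's inequality gives $\sum_{n\le k}x_n\le ka$ on $\Cc$. Thus $\langle\nabla Q(\p),\x-\p\rangle\ge0$ when $x_N=0$, and (B) follows by convexity.

We deduce that $Q(\x)\ge\lambda_0(N-\|\x\|_0)$ on $\Cc$. This is (B) when $x_N$ is the only zero entry, and it follows from~\eqref{eq:zeros} and (A) in all other cases. Equality holds at $\p$ and $\q$. Both points therefore minimize $Q+\lambda_0\|\cdot\|_0$, and Lemma~\ref{lem:two} applies.

For $c<1+\theta^2$, require instead $1+\vartheta^2>c(1+\varepsilon)$, and take
\[
\HH=\vv\vv^T+\e_N\e_N^T+\varepsilon\mathbf I,\qquad\vv=(1,\dots,1,0).
\]
Then $\dd^T\HH\dd\to(1+\vartheta^2+\varepsilon)t^2$, and the rest of the argument is unchanged. The matrix $\HH^{1/2}$ is a positive combination of $\vv\vv^T$, $\e_N\e_N^T$ and $\mathbf I$, so its entries are nonnegative.

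Finally, for $\varphi(t)=t$, the capped simplex is a subset of~\eqref{eq:budget} that contains $\p$ and $\q$. They remain global minimizers on it, so both constructions apply there too.

\emph{Proof of (iii).}
For $\x\in\Cc$, put $s=2-x_1$ and $\Delta=\sum_{m\ge2}(s-x_m)$. We have $|x_m|\le s$ for $m\ge2$, so every term of $\Delta$ is nonnegative. Also $\Delta\ge2(s-1)$, because $x_2+x_3\le2$. Let
\[
g(\x)=\|\x\|_0-1-(N-1)s+(N+1)\Delta .
\]
This function vanishes at $\p=2\e_1$ and at $\q=(1,\dots,1)$. Note that $x_1=0$ only if $s=2$.

If $x_m=0$ for some $m\ge2$, then $\Delta\ge s$ and $\|\x\|_0-1\ge-s$. Hence $g(\x)\ge s\ge\|\x-\p\|_\infty$. Otherwise $\|\x\|_0\ge N-\max\{s-1,0\}$. Treating $s\le1$ and $s>1$ separately, we get
\[
g(\x)\ge|s-1|+\Delta\ge\|\x-\q\|_\infty .
\]
All $N$ entries of $\q-\p$ have modulus one, so Lemma~\ref{lem:sharp} gives the result.

\begin{thebibliography}{99}

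\bibitem{CEL0}
E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert, ``A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem,'' \emph{SIAM J. Imaging Sci.}, vol.~8, no.~3, pp. 1607--1639, 2015.

\bibitem{Unified}
E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert, ``A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~3, 2017.

\bibitem{Exact}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms,'' \emph{J. Global Optim.}, 2025, arXiv:2402.06483.

\bibitem{Box}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Box-constrained $\ell_0$ Bregman-relaxations,'' arXiv:2503.15083, 2025.

\bibitem{Landscape}
J.~Chirinos-Rodr\'iguez, C.~F\'evotte, and E.~Soubies, ``Optimization landscape of $\ell_0$-Bregman relaxations,'' arXiv:2511.12157, 2025.

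\bibitem{Path}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Relax and follow: $\ell_0$-path computation with $\ell_0$-Bregman relaxations,'' arXiv:2606.02176, 2026.

\bibitem{Carlsson}
M.~Carlsson, ``On convex envelopes and regularization of non-convex functionals without moving global minima,'' \emph{J. Optim. Theory Appl.}, vol.~183, no.~1, pp. 66--84, 2019. Numbering as in arXiv:1811.03439.

\bibitem{LeThi}
H.~A. Le~Thi, T.~Pham~Dinh, H.~M. Le, and X.~T. Vo, ``DC approximation approaches for sparse optimization,'' \emph{European J. Oper. Res.}, vol.~244, no.~1, 2015.

\bibitem{Bian}
W.~Bian and X.~Chen, ``A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty,'' \emph{SIAM J. Numer. Anal.}, vol.~58, no.~1, pp. 858--883, 2020.

\bibitem{Kanzow}
C.~Kanzow and F.~Wei{\ss}, ``An exact penalty approach for general $\ell_0$-sparse optimization problems,'' arXiv:2312.15706.

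\bibitem{Matousek}
J.~Matou\v{s}ek and P.~Plech\'a\v{c}, ``On functional separately convex hulls,'' \emph{Discrete Comput. Geom.}, vol.~19, pp. 105--130, 1998.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, pp. 1--67, 1992.

\bibitem{Oberman}
A.~M. Oberman, ``The convex envelope is the solution of a nonlinear obstacle problem,'' \emph{Proc. Amer. Math. Soc.}, vol.~135, no.~6, 2007.

\bibitem{Kyrillidis}
A.~Kyrillidis, S.~Becker, V.~Cevher, and C.~Koch, ``Sparse projections onto the simplex,'' in \emph{Proc. ICML}, 2013.

\bibitem{Beck}
A.~Beck and N.~Hallak, ``Proximal mapping for symmetric penalty and sparsity,'' \emph{SIAM J. Optim.}, vol.~28, no.~1, pp. 496--527, 2018.

\bibitem{Bradley}
P.~S. Bradley, O.~L. Mangasarian, and J.~B. Rosen, ``Parsimonious least norm approximation,'' \emph{Comput. Optim. Appl.}, vol.~11, 1998.

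\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{WangBauschke}
X.~Wang and H.~H. Bauschke, ``The Bregman proximal average,'' arXiv:2108.11440, 2021.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
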